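# Low-degree barriers to optimal estimation of signals with tonal and transient components

Claude

*Autonomous unpublished manuscript*

Many acoustic signals are sums of a tonal part, which is sparse in a Gabor frame, and a transient part, which is sparse in a wavelet basis. In white noise, thresholding estimates either part alone at the optimal rate up to logarithms, and exhaustive search does equally well for their sum. We show that in the low-degree polynomial model of computation the sum is harder by a power. For sums of $k$ spikes and $k$ sines of dyadic length $n$, the transition occurs at the exponent $1/2$. If $k\le\sqrt n/50$, the Lasso has loss $O(k\log n)$. If $k=n^\beta$ with $1/2<\beta<1$, the minimax risk is still $O(k\log n)$, but under a prior concentrating on such signals, all estimators of a given polylogarithmic degree have risk at least of order $n^{\beta+\delta}$ for some $\delta>0$. Any estimator which improves on this order solves a testing problem on which all polynomials of that degree fail. For sufficiently small $p$, we obtain a corresponding gap on the real line for the sum of a modulation ball and a Besov ball with integrability parameter $p$.

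*Index Terms*—computational-statistical gap, denoising, Gabor frame, low-degree polynomials, minimax estimation, modulation space, spikes and sines.

## I. INTRODUCTION

Sustained oscillations and short attacks call for different representations, and most sounds contain both. Dahlke, Heuer, Holzmann, and Tafo [7] consider the white noise model

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R, \tag{1}$$

and prove that Gabor thresholding is minimax up to a logarithm over balls in modulation spaces, with emphasis on the sparse case $p<1$. In their simulations, Gabor thresholding wins on oscillating signals and wavelet thresholding wins on a spike. This raises the question of what can be achieved for a sum of the two types, the hybrid model of Daudet and Torrésani [8].

Statistically, almost nothing is lost: least squares over all sparse combinations from both systems attains the rate in [7]. This estimator searches over exponentially many supports, however. We show that its rate is out of reach in the low-degree model of computation.

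The basic finite version of the problem is

$$y=f+\xi\in\mathbb R^n,\qquad \xi\sim\mathcal N(0,I_n), \tag{2}$$

where $f$ is a sum of $k$ spikes and $k$ sines. By the uncertainty principle of Donoho and Stark [11], the two parts cannot cancel if $k$ is small compared to $\sqrt n$, and then $\ell_1$-methods succeed [2, 10]. Candès and Plan [6] pass this square-root bottleneck for random supports and signs, and they use a Dirac comb to show that the Lasso does not pass it for all signals. That example leaves room for other algorithms, especially since denoising does not require the two parts to be identified.

Known computational lower bounds for sparse prediction place the hard instance in the design matrix. Zhang, Wainwright, and Jordan [24] use a specially constructed design and require a sparse output. Gupte, Vafa, and Vaikuntanathan [14] use designs derived from lattice problems, while Buhai, Ding, and Tiegel [4] and Kelner et al. [18] use correlated random designs. Here the design is the identity together with the Fourier matrix, so the difficulty has to come from the signal. We are not aware of an earlier computational-statistical gap for denoising in this dictionary or in the Gabor-wavelet dictionary.

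We use the framework of Hopkins [16], Kunisky, Wein, and Bandeira [19], and Schramm and Wein [22], in which polynomials of slightly more than logarithmic degree serve as a proxy for polynomial time. Our theorems are unconditional statements about such polynomials. They are not lower bounds against all polynomial-time algorithms, and the proxy is known to fail for certain constructed problems [5, 15]. Proposition 1 identifies the testing problem which any efficient rate-optimal estimator would have to solve.

Section II introduces the signal classes and the notion of a barrier. Section III states the results for (2) and (1). Section IV describes the frequency modulated signals behind the lower bounds, and Section V concludes. All proofs are in Section VI.

## II. SIGNAL CLASSES AND POLYNOMIAL ESTIMATORS

In model (2), let $\Sigma_k$ be the set of sums $g+h$ of real vectors such that $g$ and the discrete Fourier transform $\hat h$ each have at most $k$ nonzero entries.

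In model (1), fix $s>0$ and $0<p\le1$. The modulation space $\mathcal M^p_{m_s}$ has the quasi-norm

$$\|f\|_{\mathcal M^p_{m_s}}^p=\iint |Vf(t,\omega)|^p\,(1+t^2+\omega^2)^{sp/2}\,dt\,d\omega,$$

where $V$ is the short-time Fourier transform with Gaussian window [12, 13]. Let $\psi$ be a Meyer wavelet in the Schwartz space, and put $\psi_{j,v}=2^{j/2}\psi(2^j\cdot-v)$. The transient class

$$\mathcal B^p_s=\Big\{\sum_{j\ge0}\sum_{0\le v<2^j}a_{j,v}\psi_{j,v}\ \Big|\ \sum_{j,v}2^{jsp}|a_{j,v}|^p\le1\Big\}$$

is a localized ball of the Besov space $B^{s+1/p-1/2}_{p,p}$. Our hybrid class is

$$\mathcal F^p_s=\big\{f_1+f_2\ \big|\ f_1,f_2\text{ real},\ \|f_1\|_{\mathcal M^p_{m_s}}\le1,\ f_2\in\mathcal B^p_s\big\}.$$

Both models have the form $Y(\varphi)=\langle f,\varphi\rangle+\varepsilon\xi(\varphi)$, where $\xi$ is white noise on a real Hilbert space, with $\varepsilon=1$ in (2). A *statistic of degree $D$* is a polynomial of degree at most $D$ in finitely many observations $Y(\varphi_i)$. An *estimator of degree $D$* is a finite linear combination of fixed vectors with such statistics as coefficients. The vectors and polynomials are otherwise arbitrary and may depend on the prior.

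**Definition.** Let $n\to\infty$ or $\varepsilon\to0$, and suppose that $R/\varepsilon^2\to\infty$. A class $\mathcal F$ has a *barrier of degree $D$ at level $R$* if there are a finite orthonormal system $(e_v)$, numbers $\kappa_v\ge 0$ with

$$\max_v\kappa_v=o(\varepsilon),\qquad \sum_v\kappa_v^2=O(R),$$

and priors $\Pi,\Pi_0$ on the box $\{\sum_v f_ve_v\mid |f_v|\le\kappa_v\}$ with the following properties.

(i) $\Pi(\mathcal F)\to1$, and $\|f\|^2/R\to1$ in $\Pi$-probability.

(ii) Under $\Pi_0$ the coordinates $f_v$ are independent and symmetric.

(iii) Uniformly over statistics $G$ of degree $D$,
$$|\mathbb E_\Pi G-\mathbb E_{\Pi_0}G|\le o(1)\,(\operatorname{Var}_{\Pi_0}G)^{1/2}.$$

(iv) Uniformly over estimators $\hat f$ of degree $D$,
$$\mathbb E_\Pi\|\hat f-f\|^2\ge(1-o(1))R.$$

By (i) and (iv), no estimator of degree $D$ improves asymptotically on the zero estimator. The box condition prevents this from being an artifact of rare large coordinates, which polynomials handle poorly. Property (iii) bears on arbitrary estimators through the following reduction.

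**Proposition 1.** *Suppose that $\mathcal F/\sqrt2\subset\mathcal F$ and that $\mathcal F$ has a barrier at level $R$. Let $\hat f$ be any estimator with $\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2=o(R)$. With an independent white noise $\zeta$, put*

$$Y^\pm=(Y\pm\varepsilon\zeta)/\sqrt2,\qquad u=\hat f(Y^+)/\|\hat f(Y^+)\|,$$

*where $0/0=0$. Then the event $\{Y^-(u)>\sqrt R/2\}$ has probability tending to one under $\Pi$ and to zero under $\Pi_0$.*

Thus a single call of such an estimator separates the two distributions in (iii).

## III. RATES OF CONVERGENCE AND LOW-DEGREE BARRIERS

### *Spikes and sines*

We first record what is achievable. Parts (a) and (b) are classical, see Bickel, Ritov, and Tsybakov [2] for (b).

**Theorem 2.** *Consider model (2) with $n\ge2$ and $k\ge1$.*

*(a) Least squares over $\Sigma_k$ has risk at most $Ck\log n$ on $\Sigma_k$.*

*(b) If $k\le\sqrt n/50$ and $f\in\Sigma_k$, the Lasso satisfies $\|\hat f-f\|^2\le Ck\log n$ with probability at least $1-4/n$.*

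*(c) For every $c>0$ there is a constant $D_0$ such that, for $k\le\sqrt n/50$, the class $\Sigma_k$ has no barrier of degree $D_0$ at any level $R\ge kn^c$.*

Our main result shows that the exponent $1/2$ is sharp in the low-degree model.

**Theorem 3.** *Let $1/2<\beta<1$ and $A\ge1$. There is a $\delta>0$ such that in model (2), as $n\to\infty$ through powers of two, the class $\Sigma_k$ with $k=\lfloor n^\beta\rfloor$ has a barrier of degree $(\log n)^A$ at a level*

$$R\ge n^{\beta+\delta}.$$

*Remark.* Under the same prior $\Pi$, least squares has loss $O_P(k\log n)$, and its projection onto the box has Bayes risk $o(R)$. The barrier is therefore not information-theoretic. Barriers also pass to larger classes. Hence the gap occurs for $2k$-term signals in every dictionary of polynomial size which contains the spikes and sines, such as the discrete multiscale Gabor dictionary of Mallat and Zhang [20].

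### *Modulation and Besov balls*

Without computational restrictions, the transient component does not change the rate obtained in [7, Theorem 3] for the modulation ball alone.

**Theorem 4.** *In model (1), for $s>0$, $0<p\le1$ and $\varepsilon\le1/2$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F^p_s}\mathbb E_f\|\hat f-f\|_{\mathcal L^2}^2\le C_{p,s}\,\log(1/\varepsilon)\,\varepsilon^{2-\frac{2p}{2+sp}}.$$

The right side is $o(\varepsilon^{2-p})$. At polylogarithmic degree, even the exponent $2-p$ is missed.

**Theorem 5.** *For every $A\ge1$ there is a $\delta\in(0,1)$ such that the following holds for all $s>0$ and $0<p\le\delta/(1+s)$. In model (1), as $\varepsilon\to0$, the class $\mathcal F_s^p$ has a barrier of degree $(\log(1/\varepsilon))^A$ at a level*

$$R\ge c_{p,s,A}\,\varepsilon^{2-p(1+\delta)}.$$

The same priors defeat the usual non-polynomial procedures, whichever dictionary of polynomial size they use.

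**Corollary 6.** *In the setting of Theorem 3 or 5, let $\varphi_1,\dots,\varphi_M$ be deterministic unit vectors, where $M$ is bounded by a fixed power of $n$ or of $1/\varepsilon$, respectively. Under the prior $\Pi$ constructed in the proofs,*

$$\max_i|\langle f,\varphi_i\rangle|=o_P(\varepsilon).$$

*Remark.* Let $M\to\infty$, and use the threshold $C\varepsilon\sqrt{2\log M}$ with $C>1$. With probability tending to one, no $|Y(\varphi_i)|$ exceeds it. Thresholding, the Lasso with this penalty, and matching pursuit stopped at this level then all return zero, with loss $(1+o_P(1))R$.

## IV. FREQUENCY MODULATED SIGNALS

Both barriers come from one construction. It produces a vector with an exact sparse hybrid representation whose low-order moments are close to those of independent noise.

**Theorem 7.** *Let $A\ge1$ and $0<\nu\le1/2$, and let $\delta\in(0,1/10)$ be sufficiently small in terms of $A$ and $\nu$. Put $\lambda=N^{-\delta}$ and $D=\lfloor(\log N)^A\rfloor$. For all large $N$ there are random vectors $x,x^0\in[-2\lambda,2\lambda]^N$ with the following properties.*

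*(a) The coordinates of $x^0$ are i.i.d. and symmetric, with variance $(1/2+o(1))\lambda^2$.*

*(b) With probability $1-o(1)$, we have $x=g+h$ for real vectors satisfying*

$$\#\operatorname{supp}g\le N^{1-4\delta},\qquad \#\operatorname{supp}\hat h\le N^\nu,\qquad\|h\|_\infty\le N^\nu.$$

*(c) There are real numbers $\gamma_\alpha$, with $\gamma_0=1$, such that every polynomial $H$ of degree at most $D$ satisfies*

$$\mathbb EH(x)=\sum_{|\alpha|\le D}\gamma_\alpha\,\mathbb E\,\partial^\alpha H(x^0), \tag{3}$$

*and*

$$\sum_{|\alpha|=j}\alpha!\,\gamma_\alpha^2\le N^{-1-\delta j/2},\qquad 1\le j\le D. \tag{4}$$

*Remark.* Essentially $x_v=\lambda\cos\theta_v$, where the phase $\theta$ is a Gaussian trigonometric polynomial with variance of order $\log N$. Outside a small exceptional set, the cosine can be replaced by a Taylor polynomial whose degree is a small multiple of $\log N$. The frequencies of $\theta$ are short sums of only $O(\log N)$ generators, so this polynomial in $\theta$ has few frequencies. It is the tonal part, and spikes cancel it on the exceptional set.

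The additive structure of the frequencies also creates dependencies between the phases. The main work, in Lemmas 8–10, is to show that these are too few or too weak to be seen through the noise.

Three ingredients have precedents. Representing an oscillating function by a polynomial only on the typical range of its argument is an idea from probabilistic polynomials, see Alman and Williams [1]. Periodic functions of a hidden linear form underlie the hardness results of Bruna et al. [3] and Song, Zadik, and Bruna [23], for independent Gaussian designs. Our correction of moments by Legendre polynomials follows Diakonikolas, Kane, and Stewart [9].

## V. CONCLUSIONS AND OUTLOOK

Two signal models which can each be denoised optimally by thresholding have a sum which exhibits a polynomial gap in the low-degree model. For spikes and sines of dyadic length, the gap opens at the square-root bottleneck.

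Our exponent $\delta$ is very small, and its optimal value is unknown. We also do not know whether Theorem 5 extends to every $p<1$. Finally, a reduction from a standard cryptographic assumption to the testing problem in (iii) would, by Proposition 1, give a lower bound for all polynomial-time estimators.

## VI. PROOFS

### A. The random phase

The first two lemmas concern any finite family of unit vectors $\sigma_v$ in a Euclidean space with

$$|\langle\sigma_v,\sigma_w\rangle|\le1/2,\qquad v\ne w. \tag{5}$$

For an integer $a\ge1$, write $\Phi_v=\sigma_v^{\otimes a}$ and $c=4^{-a}/2$.

**Lemma 8.** *If $H$ is a subspace of dimension at most $D$, where $D\ge1$, then*

$$\#\{v\mid\operatorname{dist}(\Phi_v,H)\le c\}\le B:=(10D)^{16(8D)^{2/a}+1}.$$

*Proof.* Let $V_0$ be the set in question, and put $E_0=\{0\}$ and $t=(8D)^{-1/a}$. We construct sets $V_i\subset V_0$ and subspaces $E_i$ of dimension at most $i$ such that

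$$\|P_{E_i}\sigma_v\|^2\ge it^2/16\quad(v\in V_i),\qquad \#V_i\le5^i+2D\,\#V_{i+1}. \tag{6}$$

Then $V_i$ is empty for $i>16/t^2$, and hence $\#V_0\le\sum_{i\le16/t^2}(10D)^i\le B$.

Given $V_i$ and $E_i$, let $P$ be the projection onto $E_i^\perp$. By (5), the vectors $\sigma_v$ are $1$-separated. Those with $\|P\sigma_v\|<1/4$ therefore have $1/2$-separated projections in the unit ball of $E_i$, and by volume comparison there are at most $5^i$ of them.

For the remaining $v\in V_i$, put $u_v=P\sigma_v/\|P\sigma_v\|$. Choose a maximal set $U$ of these indices with $|\langle u_v,u_w\rangle|\le t$ for distinct $v,w\in U$.

We claim that $\#U<2D$. Otherwise, take $2D$ of its elements. The Gram matrix of the corresponding vectors $u_v^{\otimes a}$ has norm at most $1+2Dt^a=5/4$. Each of these vectors lies within $4^ac=1/2$ of $H'=P^{\otimes a}H$. Since $\dim H'\le D$, we obtain the contradiction

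$$\tfrac34\cdot2D\le\sum_v\|P_{H'}u_v^{\otimes a}\|^2\le\tfrac54D.$$

By maximality, every remaining $v$ satisfies $|\langle u_v,u_w\rangle|>t$ for some $w\in U$. Choose the $w$ which serves the most indices. Let $V_{i+1}$ consist of these indices, and put $E_{i+1}=E_i\oplus\mathbb Ru_w$. For $v\in V_{i+1}$ we have $|\langle\sigma_v,u_w\rangle|\ge t/4$, which gives (6). If there are no remaining indices, take $V_{i+1}=\emptyset$. $\square$

For a nonzero integer vector $\mu=(\mu_v)$, fix a maximal sequence $v_1,\dots,v_\rho$ in $\operatorname{supp}\mu$ such that

$$\operatorname{dist}\big(\Phi_{v_i},\operatorname{span}(\Phi_{v_1},\dots,\Phi_{v_{i-1}})\big)>c,\qquad 1\le i\le\rho. \tag{7}$$

Then $1\le\rho\le\|\mu\|_1$. The next lemma limits the extent to which the other points of the support can cancel these $\rho$ points.

**Lemma 9.** *For every integer $\ell\ge1$,*

$$Q(\mu):=\Big\|\sum_v\mu_v\,\sigma_v^{\otimes(2a+\ell)}\Big\|^2\ge\frac{c^8}{36}\,\rho-2^{1-\ell}\,\frac{\|\mu\|_1^2}{\rho}.$$

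*Proof.* The positive semidefinite operator $S=\sum_v|\mu_v|\Phi_v\Phi_v^\top$ has trace $\|\mu\|_1$. Let $j=\lfloor\rho/2\rfloor$, and let $P$ project onto the orthogonal complement of its $j$ leading eigenvectors. Then

$$\operatorname{tr}\big((PSP)^2\big)\le\frac{\|\mu\|_1^2}{j+1}\le\frac{2\|\mu\|_1^2}{\rho}.$$

Apply the contraction $P\otimes P\otimes I$ to $\sum_v\mu_v\Phi_v\otimes\Phi_v\otimes\sigma_v^{\otimes\ell}$. Using (5) off the diagonal, we get

$$\begin{aligned}Q(\mu)&\ge\sum_{v,w}\mu_v\mu_w\langle P\Phi_v,P\Phi_w\rangle^2\langle\sigma_v,\sigma_w\rangle^\ell\\&\ge\sum_{i=1}^\rho\|P\Phi_{v_i}\|^4-2^{-\ell}\operatorname{tr}\big((PSP)^2\big).\end{aligned} \tag{8}$$

Let $s_1\ge\dots\ge s_\rho$ be the singular values of the matrix with columns $\Phi_{v_i}$. We have $\sum s_i^2=\rho$, and (7) gives $\prod s_i\ge c^\rho$. By the inequality of arithmetic and geometric means, $\prod_{i\le j}s_i^2\le(\rho/j)^j\le e^{\rho/2}$, where the product equals one if $j=0$.

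Since $\rho-j\ge\rho/2$, the geometric mean of the remaining $s_i^2$ is at least $c^4/e$. The operator $I-P$ has rank $j$, so the Eckart-Young theorem yields

$$\sum_{i=1}^\rho\|P\Phi_{v_i}\|^2\ge\sum_{i>j}s_i^2\ge\frac{c^4\rho}{6}.$$

By the Cauchy-Schwarz inequality, the sum of fourth powers in (8) is at least $c^8\rho/36$. $\square$

We now define the phase. Put $L=\log N$ and $d=\lceil9L\rceil$. For $r_1,\dots,r_d\in\mathbb Z_N$, let

$$\sigma_v=d^{-1/2}\big(\cos(2\pi r_iv/N),\ \sin(2\pi r_iv/N)\big)_{i\le d}\in\mathbb R^{2d},\qquad v\in\mathbb Z_N.$$

If the $r_i$ are independent and uniform, then for $v\ne w$ the inner product $\langle\sigma_v,\sigma_w\rangle$ is an average of $d$ independent centered variables in $[-1,1]$. It depends only on $v-w$. By Hoeffding's inequality, (5) fails with probability at most $2Ne^{-d/8}<1$ for large $N$. Fix $r_1,\dots,r_d$ for which (5) holds.

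Choose the constants

$$a=\lceil4A\rceil,\qquad\Gamma=144\,c^{-8},\qquad\ell=\lceil\log_2(16\Gamma/\delta^2)\rceil,\qquad b=2a+\ell. \tag{9}$$

It will matter that $\Gamma$ does not depend on $\delta$, and that $b=O(\log(1/\delta))$ for fixed $A$. With a standard Gaussian tensor $Z\in(\mathbb R^{2d})^{\otimes b}$, set

$$\theta_v=\sqrt{\Gamma L}\,\langle Z,\sigma_v^{\otimes b}\rangle.$$

Each $\theta_v$ is $\mathcal N(0,\Gamma L)$-distributed, and

$$\chi(\mu):=\mathbb E e^{i\langle\mu,\theta\rangle}=N^{-\Gamma Q(\mu)/2}.$$

**Lemma 10.** *For large $N$ and all $1\le j\le D=\lfloor L^A\rfloor$,*

$$\sum_{\mu\in\mathbb Z^N,\ 0<\|\mu\|_1\le j}\chi(\mu)^2\le N^{\delta j-1}.$$

*Proof.* Since $a\ge4A$, the bound in Lemma 8 satisfies $\log B=O(\sqrt L\log L)$. Thus $B=N^{o(1)}$.

Consider the vectors $\mu$ with given $m=\|\mu\|_1$ and given $\rho$. There are at most $N^\rho$ choices for the sequence in (7). By its maximality and Lemma 8, this sequence confines $\operatorname{supp}\mu$ to a set of at most $B$ points. Hence there are at most $N^\rho(2B)^m$ such vectors.

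If $m\le4\rho/\delta$, Lemma 9 and (9) give $Q(\mu)\ge2\rho/\Gamma$, so that $N^\rho\chi(\mu)^2\le N^{-\rho}\le N^{-1}$.

If $m>4\rho/\delta$, then $N^\rho\chi(\mu)^2\le N^{2\rho-1}\le N^{\delta m/2-1}$.

Summing over $1\le\rho\le m\le j$ and using $j^2\le4^j$, we obtain the bound $(8B)^jN^{\delta j/2-1}$. This suffices once $8B\le N^{\delta/2}$. $\square$

### B. Proof of Theorem 7

*Construction.* Put $\tau=4\sqrt{\delta\Gamma}\,L$, $q=\lceil8\tau\rceil$ and $\eta=N^{-8\delta}$. Let $T$ be the Taylor polynomial of the cosine of order $q-1$. Then

$$\mathbb P(|\theta_v|>\tau)\le2\eta,\qquad\sup_{|t|\le\tau}|T(t)-\cos t|\le\Big(\frac{e\tau}q\Big)^q\le e^{-q}\le N^{-9\delta}. \tag{10}$$

We remove the effect of this error on the moments by adding a few spikes. Let $\mathcal U$ be the uniform distribution on $[-2,2]$, and let $p_j$ be its orthonormal polynomials. The usual bounds for Legendre polynomials give $|p_j|\le\sqrt{2j+1}$ and $|p_j'|\le\sqrt{2j+1}\,j(j+1)/4$ on $[-2,2]$. Consequently the kernel $K(t,u)=\sum_{j\le D}p_j(t)p_j(u)$ is $(D+1)^4$-Lipschitz in $t$ on $[-2,2]^2$.

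Given $\theta$, draw independent variables $X_v$ as follows. If $|\theta_v|>\tau$, use the distribution

$$\mathcal P_{\theta_v}=(1-\eta)\,\delta_{\cos\theta_v}+\eta\,\mathcal U,$$

where $\delta_t$ denotes the point mass at $t$. If $|\theta_v|\le\tau$, put $X_v=T(\theta_v)$ with probability $1-\eta$. With probability $\eta$, draw $X_v$ from the $\mathcal U$-density

$$u\mapsto1+\frac{1-\eta}\eta\big(K(\cos\theta_v,u)-K(T(\theta_v),u)\big).$$

For large $N$ this function is nonnegative by (10). Since $K$ reproduces polynomials of degree at most $D$, the function integrates to one, and in both cases the conditional moments of $X_v$ up to order $D$ equal those of $\mathcal P_{\theta_v}$.

Set $x=\lambda X$ and $x^0=\lambda X^0$, where the $X_v^0$ are i.i.d. with distribution $(2\pi)^{-1}\int_0^{2\pi}\mathcal P_\vartheta\,d\vartheta$. Part (a) follows.

*Proof of (b).* Put $h_v=\lambda T(\theta_v)$ and $g=x-h$. By (10), the expected size of $\operatorname{supp}g$ is at most $3N^{1-8\delta}$. Markov's inequality gives the first assertion.

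As a function of $v$, $h_v$ is a polynomial of degree at most $bq$ in the $2d$ characters $e^{\pm2\pi ir_jv/N}$. Therefore

$$\#\operatorname{supp}\hat h\le\binom{2d+bq}{bq}\le N^{z\log(e(18+z)/z)+o(1)},\qquad z=32\,b\sqrt{\delta\Gamma}.$$

By (9), $z\to0$ as $\delta\to0$. The exponent is thus below $\nu$ for small $\delta$.

With probability at least $1-2/N$, all $|\theta_v|$ are at most $t=2\sqrt\Gamma L$. For small $\delta$ we have $t\ge q$, and on this event

$$\|h\|_\infty\le\sum_{j<q}\frac{t^j}{j!}\le\Big(\frac{et}q\Big)^q\le\Big(\frac e{16\sqrt\delta}\Big)^q\le N^\nu.$$

*Proof of (c).* We divide the moment generating function of $x$ by that of $x^0$. A related recursion for moments appears in Rush et al. [21]. Expand

$$\int e^{tu}\,d\mathcal P_\vartheta(u)=\sum_{k\in\mathbb Z}M_k(t)e^{ik\vartheta},\qquad S_k=M_k/M_0.$$

Here $M_0$ is the moment generating function of $X_v^0$. For $k\ne0$, $M_k(t)$ is a Fourier coefficient of $(1-\eta)e^{t\cos\vartheta}$, so it vanishes at $t=0$ to order at least $|k|$.

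For complex $|t|\le1/8$ and $k\ne0$, we have $|M_0(t)|\ge2-e^{1/4}$ and $|M_k(t)|\le e^{1/8}$. Hence $|S_k(t)|\le2$. By Cauchy's estimate, the coefficient of $t^j$ in $S_k$ is at most $16^j$ in modulus.

Define $\gamma_\alpha$ by the formal power series

$$\sum_\alpha\gamma_\alpha t^\alpha=\sum_{\mu\in\mathbb Z^N}\chi(\mu)\prod_vS_{\mu_v}(\lambda t_v). \tag{11}$$

Conditional independence and the matching of moments give

$$\mathbb Ee^{\langle t,x\rangle}=\Big(\sum_\alpha\gamma_\alpha t^\alpha\Big)\,\mathbb Ee^{\langle t,x^0\rangle}$$

up to terms of degree greater than $D$. Comparing coefficients proves (3).

Let $|\alpha|=j\ge1$. Since $S_0=1$, a vector $\mu$ contributes to $\gamma_\alpha$ only if $\operatorname{supp}\mu=\operatorname{supp}\alpha$ and $|\mu_v|\le\alpha_v$ for all $v$. There are at most $\prod_{\alpha_v>0}2\alpha_v\le2^j$ such vectors, and each contributes at most $(16\lambda)^j\chi(\mu)$ in modulus. Conversely, a given $\mu$ contributes to at most $2^j$ multi-indices of length $j$.

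By the Cauchy-Schwarz inequality, the bound $\alpha!\le D^j$ and Lemma 10,

$$\sum_{|\alpha|=j}\alpha!\,\gamma_\alpha^2\le(1024\,D\lambda^2)^j\sum_{0<\|\mu\|_1\le j}\chi(\mu)^2\le N^{-1}\big(1024\,DN^{-\delta}\big)^j.$$

For large $N$ this implies (4). $\square$

### C. Proofs of Theorems 3 and 5 and Corollary 6

Let $x,x^0$ be as in Theorem 7. Put $y=x+\xi$ and $y^0=x^0+\xi$, with independent $\xi\sim\mathcal N(0,I_N)$.

**Lemma 11.** *For large $N$, all polynomials $G$ of degree at most $D$, all polynomials $F$ of degree at most $D/2$, and all $v$ satisfy*

$$|\mathbb EG(y)-\mathbb EG(y^0)|\le N^{-1/2}\big(\operatorname{Var}G(y^0)\big)^{1/2}, \tag{12}$$

$$\mathbb E(F(y)-x_v)^2\ge\mathbb Ex_v^2-81\lambda^4. \tag{13}$$

*Proof.* Put $H(u)=\mathbb EG(u+\xi)$, and let $G_j^u$ be the part of degree $j$ in the Hermite expansion of $G(u+\cdot)$. Gaussian integration by parts gives

$$\|G_j^u\|_2^2=\sum_{|\alpha|=j}\frac{(\partial^\alpha H(u))^2}{\alpha!}.$$

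By (3), (4) and the Cauchy-Schwarz inequality,

$$|\mathbb EG(y)-\mathbb EG(y^0)|\le N^{-1/2}\sum_{j=1}^DN^{-\delta j/4}\,\mathbb E\|G_j^{x^0}\|_2. \tag{14}$$

Since $\|G_j^{x^0}\|_2^2\le\operatorname{Var}(G(y^0)\mid x^0)$, this proves (12).

Next we use hypercontractivity [17, Chapter 5]: a polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_r\le(r-1)^{j/2}\|P\|_2$ for $r\ge2$. Take $G=F^2$. By Hölder's inequality,

$$\|G_j^u\|_2^2\le\|G(u+\cdot)\|_{1+1/D}\,\|G_j^u\|_{D+1}\le e\,\|F(u+\cdot)\|_2^2\;D^{j/2}\|G_j^u\|_2.$$

Inserting this into (14) shows that, for large $N$,

$$\mathbb EF(y)^2\ge\tfrac12\,\mathbb EF(y^0)^2. \tag{15}$$

Finally, take $G(u)=u_vF(u)-\partial_vF(u)$. Integration by parts gives $\mathbb EG(y)=\mathbb E[x_vF(y)]$, and likewise for $y^0$. The operator $\xi_v-\partial_v$ maps the Hermite polynomial with index $\alpha$ to the one with $\alpha_v$ increased by one. Its norm on polynomials of degree at most $D/2$ is therefore at most $\sqrt D$. Conditioning on $x^0$ yields

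$$\|G(y^0)\|_2\le(1+\sqrt D)\,\|F(y^0)\|_2.$$

The posterior mean $\mathbb E[x_v^0\mid y^0]$ is an odd function of $y_v^0$. Its derivative is the posterior variance, which is at most $4\lambda^2$. Its $L^2$-norm is hence at most $5\lambda^2$. Using (12), (15) and $\delta<1/10$, we conclude that

$$|\mathbb E[x_vF(y)]|\le\big(5\lambda^2+N^{-1/2}(1+\sqrt D)\big)\|F(y^0)\|_2\le9\lambda^2\|F(y)\|_2.$$

Minimizing over the value of $\|F(y)\|_2$ gives (13). $\square$

**Lemma 12.** *Let $e_0,\dots,e_{N-1}$ be orthonormal, and let $w_v\in[0,1]$ satisfy $\sum_vw_v^2\asymp N$. Suppose that $f=\varepsilon\sum_vw_vx_ve_v$ belongs to $\mathcal F$ with probability tending to one. Then $\mathcal F$ has a barrier of degree $D/2$ at level*

$$R=\tfrac12\varepsilon^2\lambda^2\sum_vw_v^2\asymp\varepsilon^2N^{1-2\delta}.$$

*Proof.* Let $\Pi$ be the distribution of $f$, define $\Pi_0$ in the same way from $x^0$, and put $\kappa_v=2\varepsilon\lambda w_v$. The box condition and (ii) hold.

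By (3) and (4), the moments of $x$ and $x^0$ up to order four differ by $O(N^{-1/2})=o(\lambda^4)$. Hence $\mathbb E\|f\|^2=(1+o(1))R$ and $\operatorname{Var}\|f\|^2=o(R^2)$, which gives (i).

The observation can be realized as

$$Y(e_v)=\varepsilon\big(w_vy_v+(1-w_v^2)^{1/2}\zeta_v\big),$$

with independent standard normal $\zeta_v$ and independent white noise on the orthogonal complement. Under $\Pi_0$, replace $y$ by $y^0$. Averaging over the auxiliary noise turns a polynomial statistic into a polynomial in $y$. It increases neither the degree, nor the variance, nor the mean squared error for estimating $x_v$. Thus (12) gives (iii).

For (iv), apply (13) to the averages of $\langle\hat f,e_v\rangle/(\varepsilon w_v)$ for $w_v>0$, and sum with weights $\varepsilon^2w_v^2$. $\square$

*Proof of Theorem 3.* Apply Theorem 7 with exponent $A+1$, with $\nu=\beta-1/2$, and with $\delta$ so small that also $\beta<1-4\delta$. Let $N$ be the largest power of two with $N^{1-4\delta}\le k$. Then $k/2\le N\le n$, and $N$ divides $n$.

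Let $e_v$ be the coordinate vector at position $vn/N$, and put $w_v=1$. Inserting zeros in this way preserves the number of spikes and repeats the discrete Fourier transform $n/N$ times. On the event in Theorem 7(b), the vector $\sum_vx_ve_v$ therefore has at most $k$ spikes and at most

$$(n/N)\,N^\nu\le2n^{1+\nu}/k\le k$$

sines, for large $n$. Lemma 12 applies. Its degree exceeds $(\log n)^A$ for large $n$, and its level satisfies

$$R\asymp N^{1-4\delta}N^{2\delta}\gtrsim k^{1+2\delta}.$$

Since $2\beta>1$, this eventually exceeds $n^{\beta+\delta}$. $\square$

*Proof of Theorem 5.* Apply Theorem 7 with exponent $A+1$, with $\nu=1/2$, and with $N=2^J$. Fix a nonzero $w\in C_c^\infty(0,1)$ with $0\le w\le1$. Put $w_v=w(v/N)$ and $e_v=\psi_{J,v}$. For $0\le r<N$, define

$$\phi_r=\sum_vw_v\,e^{2\pi irv/N}\,\psi_{J,v}.$$

Poisson summation gives

$$\hat\phi_r(\omega)=N^{1/2}\sum_{l\in\mathbb Z}\hat\psi(\omega/N)\,\hat w(\omega-r-lN).$$

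Recall that $\hat\psi$ is smooth and supported in $[-4/3,4/3]$. Each summand with $|l|\le3$ is a translate, by at most $4N$, of a function from a fixed bounded subset of the Schwartz space. The sum of the other terms is supported in $|\omega|\le4N/3$, and each of its derivatives is smaller than any power of $1/N$. It is thus also bounded in the Schwartz space.

The Schwartz space embeds continuously into $\mathcal M^p_{m_s}$, and a frequency shift by $\omega_0$ multiplies the quasi-norm by at most $C(1+|\omega_0|)^s$. Hence

$$\|\phi_r\|_{\mathcal M^p_{m_s}}\le CN^{1/2+s}.$$

On the event in Theorem 7(b), split $f=\varepsilon\sum_vw_vx_ve_v$ into $f_1+f_2$ according to $x=h+g$. Then $f_1$ is a combination of at most $N^{1/2}$ functions $\phi_r$, with coefficients bounded by $\varepsilon N^{1/2}$. Further, $f_2$ has at most $N^{1-4\delta}$ wavelet coefficients, all at level $J$ and bounded by $2\varepsilon N^{1/2}$.

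By the $p$-triangle inequality, both defining quasi-norms are at most

$$C\varepsilon N^{1+s+(1-4\delta)/p}\le C\varepsilon N^{(1-3\delta)/p},$$

where we used $p\le\delta/(1+s)$. Choose the largest power of two $N$ for which the right side is at most one. Then $N\asymp\varepsilon^{-p/(1-3\delta)}$, and $f\in\mathcal F_s^p$ with probability tending to one. Lemma 12 gives a barrier of the required degree at level

$$R\asymp\varepsilon^{2-p(1-2\delta)/(1-3\delta)}\ge\varepsilon^{2-p(1+\delta)}.\qquad\square$$

*Proof of Corollary 6.* For a unit vector $\varphi$, we have $\langle f,\varphi\rangle=\varepsilon\langle x,u\rangle$ with $\|u\|\le1$. By (4) and the Cauchy-Schwarz inequality,

$$\Big|\sum_{|\alpha|=i}\gamma_\alpha u^\alpha\Big|\le N^{-\delta i/4}.$$

Hoeffding's inequality gives $\mathbb E|\langle x^0,u\rangle|^i\le C_i\lambda^i$. Applying (3) to $H=\langle\cdot,u\rangle^{2j}$ with $j$ fixed, we obtain

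$$\mathbb E\langle x,u\rangle^{2j}\le C_jN^{-\delta j/2}.$$

Thus $\mathbb P(|\langle x,u\rangle|>N^{-\delta/8})\le C_jN^{-\delta j/4}$. Since $M$ is bounded by a fixed power of $N$, a union bound with sufficiently large $j$ proves the claim. $\square$

### D. Proofs of Proposition 1 and Theorems 2 and 4

*Proof of Proposition 1.* Given $f$, the processes $Y^\pm$ are independent observations of $f/\sqrt2$ at noise level $\varepsilon$. Therefore

$$Y^-(u)=\langle f,u\rangle/\sqrt2+O_P(\varepsilon).$$

Under $\Pi$, we have $\|\hat f(Y^+)-f/\sqrt2\|=o_P(\sqrt R)$. Together with (i), this gives $\langle f,u\rangle=(1+o_P(1))\sqrt R$.

Under $\Pi_0$, the $f_v$ are conditionally independent given $Y^+$ and $u$, with variances at most $\kappa_v^2$. As in the proof of Lemma 11, their conditional means are bounded in modulus by $\kappa_v^2|Y^+(e_v)|/\varepsilon^2$. Consequently

$$\mathbb E_{\Pi_0}\langle f,u\rangle^2\le\max_v\kappa_v^2+2\varepsilon^{-2}\sum_v\kappa_v^4=o(R).\qquad\square$$

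For the upper bounds we use a standard property of least squares. Let $\mathcal S$ be a union of $M$ subspaces of dimension at most $m\ge1$, and let $\hat f$ minimize $\|g\|^2-2Y(g)$ over $\mathcal S$. Then

$$\mathbb E_f\|\hat f-f\|^2\le C\big(\operatorname{dist}(f,\mathcal S)^2+\varepsilon^2(m+\log M)\big). \tag{16}$$

Indeed, if $f^*\in\mathcal S$ is closest to $f$, then

$$\|\hat f-f\|^2\le\|f^*-f\|^2+2\varepsilon\,\Xi\,\|\hat f-f^*\|.$$

Here $\Xi$ is the largest norm of the projections of $\xi$ onto $M$ fixed subspaces of dimension at most $m+1$. Gaussian concentration gives $\mathbb E\,\Xi^2\le C(m+\log M)$, and (16) follows.

*Proof of Theorem 2.* Let $\Psi$ be the $n\times2n$ matrix formed by the standard basis and the real orthonormal Fourier basis. Every $f\in\Sigma_k$ equals $\Psi z$ for a vector $z$ with support $S$ of size at most $2k$. Part (a) follows from (16).

Inner products between the two bases are at most $\sqrt{2/n}$ in modulus, so $\|\Psi u\|^2\ge\|u\|^2-\|u\|_1^2/\sqrt{2n}$. For $k\le\sqrt n/50$, it follows that

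$$\|\Psi u\|^2\ge\tfrac12\|u\|^2\quad\text{whenever}\quad\|u\|_1\le4\sqrt{2k}\,\|u\|. \tag{17}$$

For (b), let $\hat z$ minimize $\frac12\|y-\Psi z'\|^2+t\|z'\|_1$ with $t=4\sqrt{\log n}$, and put $\hat f=\Psi\hat z$ and $u=\hat z-z$. With probability at least $1-4/n$, we have $\|\Psi^\top\xi\|_\infty\le t/2$. On this event, optimality gives

$$\|\Psi u\|^2+t\|u_{S^c}\|_1\le3t\|u_S\|_1.$$

So (17) applies to $u$, and $\|\Psi u\|^2\le36\,t^2k$.

For (c), (17) gives $\|z\|_1\le2\sqrt k\,\|f\|$. Since $\|f\|^2=\langle z,\Psi^\top f\rangle$, we have $\|\Psi^\top f\|_\infty^2\ge\|f\|^2/(4k)$. Suppose that there is a barrier at level $R\ge kn^c$. Fix an integer $j>1/c$, and consider

$$G=\sum_i(\Psi^\top y)_i^{2j}.$$

Property (i) and Jensen's inequality give $\mathbb E_\Pi G\ge\frac12(n^c/8)^j$ for large $n$. Under $\Pi_0$, the variables $(\Psi^\top y)_i$ are uniformly sub-Gaussian by (ii) and the box condition, so $(\mathbb E_{\Pi_0}G^2)^{1/2}\le C_jn$. This contradicts (iii) at degree $D_0=2j$. $\square$

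*Proof of Theorem 4.* Take a Gaussian Gabor frame $(h_z)_{z\in\Lambda}$. If $\|f_1\|_{\mathcal M^p_{m_s}}\le1$, then

$$f_1=\sum_z\vartheta_zh_z\quad\text{with}\quad\sum_z|\vartheta_z|^p(1+|z|)^{sp}\le C,$$

and synthesis is bounded from $\ell^2$ to $\mathcal L^2$, see [12] and [7, Section II].

Put $k=\lceil\varepsilon^{-2p/(2+sp)}\rceil$. Keep the $O(k)$ coefficients with $|z|\le\sqrt k$, and the $k$ largest among those with $\sqrt k<|z|\le2\varepsilon^{-1/s}$. Deleting the $k$ largest entries of a sequence $u$ leaves squared $\ell^2$-norm at most $k^{1-2/p}\|u\|_p^2$. The squared approximation error is therefore at most

$$C\big(k^{1-2/p-s}+\varepsilon^2\big)\le Ck\varepsilon^2.$$

The same argument applies to $f_2$, with $2^j$ in place of $|z|$.

After taking real and imaginary parts of the Gabor atoms, every $f\in\mathcal F_s^p$ is thus within squared distance $Ck\varepsilon^2$ of a combination of $O(k)$ elements from a fixed real dictionary. The size of this dictionary is polynomial in $1/\varepsilon$. Now (16) gives the risk bound $Ck\varepsilon^2\log(1/\varepsilon)$. $\square$

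## REFERENCES

[1] Alman, J. and R. Williams (2015). Probabilistic polynomials and Hamming nearest neighbors. In *Proceedings of FOCS*.

[2] Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* 37, 1705–1732.

[3] Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. In *Proceedings of STOC*.

[4] Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. In *Proceedings of COLT*.

[5] Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari (2025). The quasi-polynomial low-degree conjecture is false. In *Proceedings of FOCS*.

[6] Candès, E. J. and Y. Plan (2009). Near-ideal model selection by $\ell_1$ minimization. *The Annals of Statistics* 37, 2145–2177.

[7] Dahlke, S., S. Heuer, H. Holzmann, and P. Tafo (2022). Statistically optimal estimation of signals in modulation spaces using Gabor frames. *IEEE Transactions on Information Theory* 68.

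[8] Daudet, L. and B. Torrésani (2002). Hybrid representations for audiophonic signal encoding. *Signal Processing* 82, 1595–1617.

[9] Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*.

[10] Donoho, D. L. and X. Huo (2001). Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory* 47, 2845–2862.

[11] Donoho, D. L. and P. B. Stark (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics* 49, 906–931.

[12] Galperin, Y. V. and S. Samarah (2004). Time-frequency analysis on modulation spaces $M_m^{p,q}$, $0<p,q\le\infty$. *Applied and Computational Harmonic Analysis* 16, 1–18.

[13] Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis*. Birkhäuser.

[14] Gupte, A., N. Vafa, and V. Vaikuntanathan (2024). Sparse linear regression and lattice problems. In *Proceedings of TCC*.

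[15] Holmgren, J. and A. S. Wein (2021). Counterexamples to the low-degree conjecture. In *Proceedings of ITCS*.

[16] Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

[17] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[18] Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proceedings of COLT*.

[19] Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

[20] Mallat, S. and Z. Zhang (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41, 3397–3415.

[21] Rush, C., F. Skerman, A. S. Wein, and D. Yang (2023). Is it easier to count communities than find them? In *Proceedings of ITCS*.

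[22] Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics* 50, 1833–1858.

[23] Song, M. J., I. Zadik, and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems* 34.

[24] Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proceedings of COLT*.
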